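\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\Vs}{V_{\rm sp}}
\newcommand{\Vl}{V_{\rm loc}}
\newcommand{\rmk}[1]{\medskip\noindent\textbf{Remark #1:}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\textbf{Weak Factors and Localization in Quantile Factor Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the exact first-order asymptotics of Quantile Factor Analysis (QFA) when it fits one factor beyond the strong ones, and that factor is redundant or as weak as the noise. The two panel dimensions are proportional, the errors are asymptotically i.i.d.\ with finite variance and positive density at the quantile, and the estimator is the unrestricted global minimizer of the check loss. A variational formula gives the improvement in fit, the amount of signal recovered and the threshold for recovery. The answer can differ from the one obtained by linearizing the check function. When it does, the extra factor \emph{localizes}: it makes the fitted quantiles of some entire series or date inconsistent. For a Gaussian weak factor and loadings, the linearized answer is correct under every log-concave error law if $N/T\to1$. Under asymmetric Laplace errors, where QFA is maximum likelihood, it is wrong for every other limit of $N/T$: the squared signal needed for recovery is proportional to $\max(N,T)$ rather than $\sqrt{NT}$. A restricted estimator attains the linearized threshold for all the error laws considered.
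\end{abstract}

\section{Introduction}

Chen, Dolado and Gonzalo (2021; CDG hereafter) introduced Quantile Factor Models to find common factors that move parts of a distribution other than its mean. Their estimator, Quantile Factor Analysis (QFA), minimizes the check loss over matrices of given rank, and their theory covers strong factors. In applications, however, the decisive question usually concerns the last factor extracted. How strong must it be for QFA to find it, and what does QFA return if it is not there?

For Principal Components Analysis (PCA) both questions have exact answers. With light-tailed i.i.d.\ errors, a redundant factor lowers the sum of squares by about $(\sqrt N+\sqrt T)^2$ times the error variance. A weak factor is partly recovered when its squared Frobenius norm exceeds $\sqrt{NT}$ times that variance, and not below this level (Baik, Ben Arous and P\'ech\'e, 2005; Benaych-Georges and Nadakuditi, 2012; Onatski, 2012). QFA has no spectral representation, but there is a natural guess. Linearizing the check function $\rho_\tau$ turns QFA into PCA with error variance $\tau(1-\tau)/\ff^2$, where $\ff$ is the error density at the quantile. A redundant factor should then lower the total check loss by
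\begin{equation}\label{guess}
\frac{\tau(1-\tau)}{2\ff}\,(\sqrt N+\sqrt T)^2 .
\end{equation}
We call the conclusions of this linearization \emph{spectral}.

A simple example shows what the guess overlooks. Let $X_{it}=u_{it}$ be pure noise. Take the rank-one matrix that copies the first row and the first column of $X$, except that its corner entry is $(NT)^{1/3}$. Its remaining entries are $X_{i1}X_{1t}/(NT)^{1/3}$ and cost little. This matrix lowers the loss by about $(N+T)\E\rho_\tau(u_{it})$, which has the same order as \eqref{guess} and can be larger. There are also intermediate fits, which follow a few series closely and all the others faintly. An exact theory must account for all of them.

This paper gives such a theory for one factor beyond $r$ strong ones. We assume that $N/T$ has a finite positive limit and that the errors are asymptotically i.i.d.\ with finite variance and $\ff>0$. We study the global minimizer without bounds on factors or loadings. The contributions are the following.
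\begin{enumerate}
\item The improvement in fit converges to the value of a variational problem in two scalar random variables. Its derivative in the factor strength gives the signal recovered, and hence a sharp threshold for recovery (Theorem 1).
\item Whenever this value exceeds the spectral one, QFA is inconsistent for some entire series or date. For some contaminated normal errors, a redundant factor has this effect whatever the limit of $N/T$. Keeping each row and column of the fit close to the $r$-factor fit restores the spectral limits (Theorem 2).
\item For a Gaussian weak factor and loadings, we solve the variational problem for all log-concave errors when $N/T\to1$, and for asymmetric Laplace errors at every aspect ratio. In the latter case the critical squared signal is proportional to $\max(N,T)$, and the recovered signal jumps at the threshold unless $N/T\to1$ (Theorem 3).
\end{enumerate}

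\bigskip\noindent\textbf{Related literature}

CDG and Ando and Bai (2020) obtain rates, limit distributions and selection criteria for strong quantile factors. Liu (2026) allows dependent errors. These results determine the order of the gain from a redundant factor, but not its constant. Chen and Feng (2025) allow a factor to be weak at some quantiles provided that it is strong at others. Here it may be weak at all of them.

The closest exact results are those of Guionnet, Ko, Krzakala and Zdeborov\'a (2023) and Grant, Jagannath and Ko (2025). They show that rank-one estimation with a smooth pseudo-likelihood depends on the model only through a few information parameters. Their parameter spaces force every fitted entry to be of order $N^{-1/2}$, which excludes the fits in the example above. We show that, for the check loss, this universality fails once the restriction is removed. Perry, Wein, Bandeira and Moitra (2018) and Montanari, Ruan and Yan (2018) study PCA applied to transformed entries, which is the source of thresholds of the spectral type. Rank-one $L_1$ approximation is NP-hard in the worst case (Gillis and Vavasis, 2018). To our knowledge, the exact asymptotic gain that it achieves on an i.i.d.\ matrix, a special case of Theorem 1, was not known.

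Our proof combines a Gaussian comparison for the upper bound with an iterative construction for the lower bound. Montanari and Richard (2016) used this plan for nonnegative PCA.

\bigskip\noindent\textbf{Structure of the Paper}

Section 2 presents the model. Section 3 gives the limit theory and the results on localization. Section 4 computes thresholds, and Section 5 concludes. All proofs are in the Appendix.

\bigskip\noindent\textbf{Notations}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_\infty$ for the largest absolute entry, and $a\lesssim b$ for $a\le Cb$. ``With high probability'' (w.h.p.) means with probability tending to one. The quantile $\tau\in(0,1)$ is fixed, and
\[
\psi(u)=\tau-\one\{u\le0\},\quad \rho_\tau(u)=u\psi(u),\quad \gamma(u,z)=\rho_\tau(u)-\rho_\tau(u-z),\quad \sigma^2=\tau(1-\tau).
\]

\section{The Model and Some Illustrative Examples}

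\subsection{A Quantile Factor Model with a Weak Factor}

Put $n=\sqrt{NT}$. For fixed $r\ge0$ and $\theta\ge0$, we observe
\begin{equation}\label{model}
X_{it}=\lambda_i'f_t+\frac{\theta}{\sqrt n}\,\alpha_ig_t+u_{it},\qquad i\le N,\ t\le T,
\end{equation}
where $\lambda_i,f_t\in\R^r$ and $\alpha_i,g_t\in\R$ are nonrandom. The strong component is $L_0=\Lambda F'$, and the weak component is $M=\theta n^{-1/2}\alpha g'$.

\begin{ass}
(i) $N,T\to\infty$ and $\sqrt{N/T}\to\kappa\in(0,\infty)$.

(ii) The $\lambda_i$ and $f_t$ are uniformly bounded, and $\|\alpha\|_\infty+\|g\|_\infty=O(\log n)$. Also $\Lambda'\alpha=0$, $F'g=0$, $\|\alpha\|^2=N$ and $\|g\|^2=T$. The empirical laws of $(f_t,g_t)$ and $(\lambda_i,\alpha_i)$ converge weakly to laws $\mu_F$ and $\mu_\Lambda$, under which $\E ff'$ and $\E\lambda\lambda'$ are nonsingular and $\E g^2=\E\alpha^2=1$.

(iii) $u_{it}=(1+\eta_{it})\eps_{it}$ with $\max_{i,t}|\eta_{it}|=O_P(n^{-2/5})$. The $\eps_{it}$ are i.i.d.\ with a fixed distribution function $\FF$ and finite variance. Moreover $\FF(0)=\tau$, and $\ff=\FF'(0)$ exists and is positive.
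\end{ass}

Thus $\|M\|^2=\theta^2\sqrt{NT}$, the scale on which the transition for PCA occurs.

\subsection{Examples}

\begin{exm}\textbf{A redundant factor.} If $\theta=0$, there are $r$ strong factors, and a fit of rank $r+1$ overstates their number by one. This is the comparison that a selection criterion has to make.
\end{exm}

\begin{exm}\textbf{A weak location factor.} If $r=0$, $\tau=1/2$ and $\eta_{it}=0$, then \eqref{model} is the spiked matrix model and QFA is the best rank-one approximation in $L_1$.
\end{exm}

\begin{exm}\textbf{A weak scale factor.} Let $X_{it}=(1+cn^{-1/2}\alpha_ig_t)e_{it}$, where $c>0$, $\alpha$ and $g$ are centered, and the $e_{it}$ are i.i.d.\ with mean zero and $\tau$-quantile $\mathsf Q>0$. The mean has no factor structure. At quantile $\tau$, \eqref{model} holds with $r=1$, $\lambda_if_t=\mathsf Q$, $\theta=c\mathsf Q$, $\eps_{it}=e_{it}-\mathsf Q$ and $\eta_{it}=cn^{-1/2}\alpha_ig_t$.
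\end{exm}

\section{Estimators and their Asymptotic Properties}

\subsection{The Gain from an Extra Factor}

Let $\hat L^k$ be any measurable minimizer of
\[
\mathbb M_{NT}(L)=\frac1{NT}\sum_{i,t}\rho_\tau(X_{it}-L_{it})\qquad\text{subject to }\rank L\le k .
\]
This is the problem addressed by the iterative algorithm of CDG. Their theorems also confine factors and loadings to compact sets; see Remark 2.2. We study
\[
D_{NT}=n\big[\mathbb M_{NT}(\hat L^r)-\mathbb M_{NT}(\hat L^{r+1})\big]
\quad\text{and}\quad
\hat\theta=\Theta(\hat L^{r+1}),\quad\text{where }\Theta(L)=n^{-3/2}\alpha'Lg .
\]
Since $\Theta(L_0+M)=\theta$, the infeasible statistic $\hat\theta$ measures how much of the weak component is present in the fit.

For a law $\mu$ on $\R^r\times\R$, consider probability spaces carrying mutually independent $(f,g)\sim\mu$, $Z\sim\mathcal N(0,1)$ and $\eps_1,\eps_2,\ldots\sim\FF$. Let $\mathcal X(\mu)$ be the class of real random variables $x$ on such spaces with $\E x^2=1$ and $\E[xf]=0$. The variable $x$ may depend on all the others. Define
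\[
p_x=\E[xZ],\qquad q_x=\E[xg],\qquad
\Gamma(x)=\sum_{j\ge1}\ \sup_{a\in\R^r,\,b\in\R}\E\,\gamma(\eps_j,a'f+bx).
\]
So $\Gamma(x)$ is the total gain from the quantile regressions of the $\eps_j$ on $(f,x)$. Put
\[
v=\frac{\sigma^2}{2\ff},\qquad \theta_*=\frac{\sigma}{\ff},\qquad \beta=\frac{\theta}{\theta_*},
\]
and define, for every real $\theta$,
\begin{equation}\label{V}
V(\theta)=\sup_{x\in\mathcal X(\mu_F),\ y\in\mathcal X(\mu_\Lambda)}
\left\{v\Big(\frac{p_x}{\sqrt\kappa}+\sqrt\kappa\,p_y+\beta q_xq_y\Big)^2+\frac{\Gamma(x)}{\kappa}+\kappa\,\Gamma(y)\right\}.
\end{equation}

\begin{thm}
Under Assumption 1, $V$ is finite, even and convex, and
\[
D_{NT}\pto V(\theta),\qquad V'(\theta-)-o_P(1)\le\ff\,\hat\theta\le V'(\theta+)+o_P(1).
\]
The threshold $\theta_c=\sup\{\theta\ge0:V(\theta)=V(0)\}$ is finite. If $\theta<\theta_c$, then $\hat\theta\pto0$. If $\theta>\theta_c$, then $\hat\theta$ exceeds a positive constant w.h.p.
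\end{thm}

\rmk{1.1} In \eqref{V}, $x$ is the value of the fitted extra factor at a random date. The variable $Z$ aggregates the error signs, at that date, of the many series with small loadings. The $\eps_j$ are the errors of the few series with large loadings. The factor divides its unit variance among $Z$, the true factor $g$ and the $\eps_j$. The fitted loadings $y$ face the same choice.

The proof removes $n^{0.9}$ rows and columns from an arbitrary fit, after which the loss can be linearized. A Gaussian comparison then gives \eqref{V} as an upper bound. Comparisons of this kind need not be sharp for nonconvex problems. This one is sharp because the factors that give a prescribed gain on the exceptional series form, up to scale, a convex cone.

\rmk{1.2} The criterion $\mathbb M_{NT}(\hat L^k)+kc/\sqrt{NT}$ prefers $r$ to $r+1$ factors w.h.p.\ if $c>V(\theta)$, and prefers $r+1$ to $r$ if $c<V(\theta)$. Hence $V(0)$ is the exact penalty constant needed to reject one redundant factor. The penalties in CDG correspond to $c\to\infty$.

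\rmk{1.3} The variance condition cannot be weakened much. For $r=\theta=0$, fitting a single cell gives $D_{NT}\ge\max_{i,t}\rho_\tau(u_{it})/n$. This diverges in probability if $z^2P(|\eps|>z)\to\infty$.

\subsection{Localization and a Restricted Estimator}

The two fits of the Introduction have the values
\[
\Vs(\theta)=\begin{cases}v(\kappa+\kappa^{-1}+2),&|\beta|\le1,\\ v(\kappa+\kappa^{-1}+\beta^2+\beta^{-2}),&|\beta|>1,\end{cases}
\qquad\quad \Vl=(\kappa+\kappa^{-1})\,\E\rho_\tau(\eps).
\]
The signal associated with $\Vs$ is $\theta_{\rm sp}=\Vs'(\theta)/\ff$. It equals $0$ for $\theta\le\theta_*$ and $\theta(1-\beta^{-4})$ for $\theta>\theta_*$. To measure the error in the worst series or date, let
\[
\dd(\Delta)=\max\Big\{\max_i\frac1T\sum_t\min(|\Delta_{it}|,1),\ \max_t\frac1N\sum_i\min(|\Delta_{it}|,1)\Big\}.
\]
Since $\|M\|_\infty\to0$, it does not matter whether a fit is compared with $L_0$ or with $L_0+M$. Finally, take any $c_n\to0$ with $c_n\ge n^{-1/10}$. Let $\tilde L$ minimize $\mathbb M_{NT}(L)$ subject to $\rank L\le r+1$ and $\dd(L-\hat L^r)\le c_n$.

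\begin{thm}
Under Assumption 1, $V(\theta)\ge\max\{\Vs(\theta),\Vl\}$ and $\dd(\hat L^r-L_0)\pto0$. Moreover:

(i) If $V(\theta)>\Vs(\theta)$, there is $c>0$ such that $\dd(\hat L^{r+1}-L_0)>c$ w.h.p.

(ii) In all cases, $n[\mathbb M_{NT}(\hat L^r)-\mathbb M_{NT}(\tilde L)]\pto\Vs(\theta)$ and $\Theta(\tilde L)\pto\theta_{\rm sp}$.
\end{thm}

We say that QFA \emph{localizes} when the conclusion of (i) holds. The fit with $r$ factors is then consistent for every series and date, and adding one factor destroys this property. Average rates of convergence do not reveal the failure.

\rmk{2.1} By comparing $\Vl$ with $\Vs(0)$, a redundant factor localizes whenever
\[
\frac{\ff\,\E\rho_\tau(\eps)}{\tau(1-\tau)}>\frac12+\frac1{\kappa+\kappa^{-1}} .
\]
The right side is at most one. At the median of $0.9\mathcal N(0,1)+0.1\mathcal N(0,100)$ the left side is about $1.10$, so localization occurs at every aspect ratio. For Student(3) errors the left side is $8/\pi^2$, and it suffices that the limit of $N/T$ or of $T/N$ exceeds $8.3$.

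\rmk{2.2} Compact parameter sets do not exclude localization. Let $r=\theta=0$. Take as factor the first series, clipped at a large constant and normalized, and load it on that series alone. This fit is admissible in CDG if their compact sets are large enough. Its gain, on the scale of $D_{NT}$, is arbitrarily close to $\E\rho_\tau(\eps)/\kappa$. When this exceeds $\Vs(0)$, Proposition 1(b) below shows that their estimator localizes as well. For Laplace errors the condition is $\lim T/N>3+2\sqrt2$.

\section{Explicit Thresholds}

\begin{ass}
Under $\mu_F$, $g$ is standard normal and independent of $f$. Under $\mu_\Lambda$, $\alpha$ is standard normal and independent of $\lambda$.
\end{ass}

\begin{thm}
Let Assumptions 1 and 2 hold, and put $\bar\kappa=\max(\kappa,\kappa^{-1})$.

(i) $\theta_c\ge\theta_*$, with equality if and only if $V(0)=\Vs(0)$.

(ii) If $\eps$ has a log-concave density, then
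\begin{equation}\label{lc}
\Vs(\theta)\le V(\theta)\le\max\{\Vs(\theta),\,2v(\kappa+\kappa^{-1})\}.
\end{equation}
Hence $\theta_c\le\theta_*\sqrt{\bar\kappa}$, and $\hat\theta\pto\theta_{\rm sp}$ for $\theta>\theta_*\sqrt{\bar\kappa}$. If $N/T\to1$, then $V=\Vs$ and $\hat\theta\pto\theta_{\rm sp}$ for every $\theta$.

(iii) If $\eps$ has density proportional to $\exp\{-\rho_\tau(u)/b\}$ for some $b>0$, the second inequality in \eqref{lc} is an equality and $\theta_c=\theta_*\sqrt{\bar\kappa}$. If also $\kappa\ne1$, QFA localizes for every $\theta<\theta_c$.
\end{thm}

\rmk{3.1} In terms of $\|M\|^2$, the threshold under log-concavity lies between $\theta_*^2\sqrt{NT}$ and $\theta_*^2\max(N,T)$. The upper end is reached for the very errors under which QFA is maximum likelihood. There the limit of $\hat\theta$ jumps at $\theta_c$ from $0$ to $\theta_c(1-\bar\kappa^{-2})$. The log likelihood ratio for a redundant factor is $(N+T)(1+o_P(1))$, whereas linearization predicts $(\sqrt N+\sqrt T)^2/2$. The statements about $V(0)$ in (ii) and (iii) do not require Assumption 2, because $V(0)$ does not involve $g$ or $\alpha$.

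\rmk{3.2} Consider Example 2 with independent Gaussian factors and loadings and Laplace errors, whose variance is $2\theta_*^2$. The PCA threshold is $\sqrt2\,\theta_*$. So if $\lim\max(N/T,T/N)>4$, ordinary PCA partly recovers weak components that maximum likelihood misses. The restricted estimator $\tilde L$ has a lower threshold than either.

\section{Conclusions}

At the scale of the noise, QFA weighs a faint fit to the whole panel against a close fit to a few series and dates. Under Assumption 1, formula \eqref{V} resolves this trade-off exactly for one extra factor. Three questions are left open.
\begin{itemize}
\item Several extra factors: our comparison argument uses the fact that the extra component has rank one.
\item Dependence and strong heteroskedasticity: Assumption 1 allows weak scale factors, but not strong ones.
\item Computation: our results concern global minimizers. We do not determine which fit an alternating algorithm reaches from a given starting point.
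\end{itemize}

\appendix
\section{Proofs}

\subsection{Preliminaries}

The function $\gamma(u,z)$ is concave and 1-Lipschitz in $z$. As a function of $u$, it is 1-Lipschitz, minimal at $0$, monotone on each half-line, and constant on each of $\{u\ge|z|\}$ and $\{u\le-|z|\}$. Its oscillation is $|z|$. Also
\begin{equation}\label{knight}
0\le\psi(u)z-\gamma(u,z)\le|z|\one\{|u|\le|z|\},
\end{equation}
so at $u=\eps$ this remainder has variance $\lesssim|z|^3$. The function $\ell(z)=-\E\gamma(\eps,z)=\int_0^z(\FF-\tau)$ satisfies
\begin{equation}\label{ell}
\ell(z)\asymp\min(z^2,|z|),\qquad \ell(z)\sim\ff z^2/2\ \ (z\to0),\qquad |\ell(z+y)-\ell(z)|\lesssim|y|\ell(z)^{1/2}+y^2 .
\end{equation}
For a vector or matrix, $\ell(w)$ is the sum over its entries. We write $a\preceq b$ if $a\le(\log n)^Cb$ for a constant $C$. The quadratic Wasserstein distance is $W_2$.

Besides the inequalities of Hoeffding and Bernstein, we use three standard results.
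\begin{itemize}
\item[(T1)] Let a process on a Euclidean ball of radius $R$ and fixed dimension vanish at $0$ and have sub-Gaussian increments for the Euclidean metric. Its supremum exceeds $CR(1+z)$ with probability at most $2e^{-z^2}$. For fixed $R$, its expected modulus of continuity tends to zero, uniformly over such processes (Vershynin, 2018, Section 8.1).
\item[(T2)] Let $Y$ be a function of independent variables, and $Y_j$ its infimum over the $j$th variable. If $\sum_j(Y-Y_j)^2\le c$, then ${\rm Var}\,Y\le c$ and $P(Y>\E Y+z)\le e^{-z^2/(2c)}$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 6.7).
\item[(T3)] Of two Gaussian processes with the same mean function, the one whose increments all have larger variances has the larger expected supremum (Vitale, 2000).
\end{itemize}

Put $\pi_x=p_x^2+q_x^2$. Let $\Xi_\beta(z)=2\sqrt z$ if $\beta^4z\le1$, and $\Xi_\beta(z)=\beta^2z+\beta^{-2}$ otherwise. This function is increasing, and $\Vs(\theta)=v[\kappa+\kappa^{-1}+\Xi_\beta(1)]$. Maximizing over real $(p_x,q_x,p_y,q_y)$ with $\pi_x,\pi_y$ fixed gives
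\begin{equation}\label{angle}
\max\Big(\frac{p_x}{\sqrt\kappa}+\sqrt\kappa p_y+\beta q_xq_y\Big)^2=\frac{\pi_x}\kappa+\kappa\pi_y+\Xi_\beta(\pi_x\pi_y).
\end{equation}
To see this, let $a^2=\pi_x/\kappa$, $b^2=\kappa\pi_y$ and $h^2=\beta^2\pi_x\pi_y$, with $a,b\ge0$. After maximizing over $(p_y,q_y)$, it remains to maximize the concave function $ac+\sqrt{b^2+h^2(1-c^2)}$ over $c\in[0,1]$. The squared maximum is $(a+b)^2$ if $h^2\le ab$, and $(a^2+h^2)(b^2+h^2)/h^2$ otherwise.

The first lemma iterates the classical choice of a basis of maximal volume.

\begin{lem}
Let $\mathcal E\subset\R^m$ be a subspace of dimension at most $d$. The coordinates can be ordered so that $\|w\|_\infty\le\sum_{j\le d}|w_j|$ and $\ell(w_j)\lesssim\ell(w)/j$ for all $w\in\mathcal E$ and all $j$. The rows and columns of a matrix $\Delta$ of rank at most $d$ can be ordered so that
\[
\ell(\Delta_{it})\lesssim\ell(\Delta)/(it).
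\]
The constants depend only on $d$ and $\FF$.
\end{lem}

\begin{proof}
Write $w_j=e_j'z$ with $e_j,z\in\R^d$. Among the $e_j$, choose a basis of their span with maximal volume, and list it as the first block. Remove it and repeat, listing zero vectors last. By Cramer's rule, each $e_j$ is a combination, with coefficients in $[-1,1]$, of the vectors in any block up to and including its own. This gives the first claim. It also bounds $\ell(w_j)$ by a constant times the sum of $\ell(w_l)$ over each of at least $j/d$ disjoint blocks, which gives the second. For a matrix, apply the result to its column space and then to its row space.
\end{proof}

\subsection{The Problem at a Single Date}

For $w\in\R^m$, let $S(w)=\sum_{j\le m}\gamma(\eps_j,w_j)$. Then $\Gamma(x)$ is the supremum of $\E S(Af+bx)$ over $m$, $A\in\R^{m\times r}$ and $b\in\R^m$. In the next lemma, $\mu$ ranges over laws with uniformly bounded $f$ in a small $W_2$-neighborhood of $\mu_F$. The constants do not depend on $m$, $\mu$ or $x$. The same statements hold for $\mu_\Lambda$.

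\begin{lem}
Let $x\in\mathcal X(\mu)$ and $w=Af+bx$. Let $\mathcal E$ be the column space of $(A,b)$.

(a) $S^*=\sup_{z\in\mathcal E}\{S(z)+\ell(z)/2\}$ satisfies $P(S^*>H)\lesssim H^{-3/2}$.

(b) $\E S(w)+\E\ell(w)/2\le C$, and so $\Gamma(x)\le C$. If $\E S(w)\ge0$, then $\E\|w\|+\|A\|+\|b\|\E|x|\le C$.

(c) With $e=W_2(\mu,\mu_F)$, there is $\tilde x\in\mathcal X(\mu_F)$ such that $|p_{\tilde x}-p_x|+|q_{\tilde x}-q_x|\le Ce$ and $\Gamma(\tilde x)\ge\Gamma(x)-Ce$.

(d) For each $\eta>0$ there is $c>0$ with the following property. If $W_2(\mu,\mu_F)\le c$ and $\max_j\E\min(|w_j|,1)\le c$, then $[\E S(w)]_+\le v(1-\pi_x)+\eta$.
\end{lem}

\begin{proof}
(a) Let $H$ be large, and order the coordinates as in Lemma 1. Consider the centered sum $S(z)+\ell(z)$ on $\{z\in\mathcal E:\ell(z)\le H\}$. Its terms with $j\le\sqrt H$ total at most $\sum_{j\le\sqrt H}(|\eps_j|+\E|\eps|)$. By Chebyshev's inequality, this exceeds $H/8$ with probability $\lesssim H^{-3/2}$. The other coordinates satisfy $|z_j|\lesssim\sqrt H$, so their Euclidean norm is $\lesssim H^{3/4}$. By (T1), the supremum of their contribution exceeds $H/8$ with probability at most $2e^{-c\sqrt H}$. Hence the centered sum exceeds $H/4$ somewhere on this set with probability $\lesssim H^{-3/2}$. If $S^*>H$, that event occurs at one of the levels $2^lH$, $l\ge0$. Sum over $l$.

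(b) The first claim follows from $S(w)+\ell(w)/2\le S^*$. For the second, use $\|w\|\lesssim1+\ell(w)$, $A=\E[wf'](\E ff')^{-1}$ and $bx=w-Af$.

(c) Generate $(\tilde f,\tilde g)\sim\mu_F$ from $(f,g)$ and independent randomness by an optimal coupling. Let $\tilde x$ be the normalized residual of $x$ on $\tilde f$. Since $\E[x\tilde f]=O(e)$, the claims on $p$ and $q$ hold. If $\E S(w)\ge0$, concavity gives
\[
S\big((1-e)(A\tilde f+bx)\big)\ge(1-e)S(w)+eS\big((1-e)A(\tilde f-f)/e\big).
\]
The pair $(f,\tilde f)$ is independent of the errors. By (b) and \eqref{ell}, the last term therefore has expectation at least $-Ce$. Since $(\tilde f,\tilde x)$ and $(\tilde f,x)$ have the same span, the claim follows.

(d) Consider a sequence of counterexamples with $c\to0$. As $\limsup\pi_x\le1$, we may assume $\E S(w)\ge0$. Then $\|w\|=O_P(1)$ by (b), and $\|w\|_\infty=o_P(1)$ by Lemma 1.

Let $\psi$ denote the vector $(\psi(\eps_j))_j$. On bounded subsets of $\mathcal E$, the process $S(z)-\psi'z+\ff\|z\|^2/2$ has mean and variance tending to zero with $\|z\|_\infty$, by \eqref{knight} and \eqref{ell}. Its centered version is equicontinuous by (T1). Hence
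\[
S(w)=\psi'w-\ff\|w\|^2/2+o_P(1).
\]
Write $b=s\bar b$ with $\|\bar b\|=1$, and put $\zeta=\psi'\bar b$. Along a subsequence, $s$ converges in $[0,\infty]$, the Gram matrix of $(A,\bar b)$ converges, and $(A'\psi,\zeta,sx,x,f,g,Z)$ converges in law. We keep the same letters for the limits. Then $S(w)$ converges in law to a variable $Q$. Since $S(w)_+$ is uniformly integrable by (a), $\limsup\E S(w)\le\E Q$. In the limit, $(A'\psi,\zeta)$ is centered and independent of $(f,g,Z)$, with $\E\zeta^2\le\sigma^2$. Also $\E x^2\le1$ and $\E[xf]=0$, and $p_x,q_x$ pass to the limit by uniform integrability.

If $s\to\infty$, the limit of $x$ is zero, so $\pi_x\to0$. Maximizing $Q$ pointwise over the value of $sx$ bounds it by $\zeta^2/(2\ff)$ plus a term with mean zero. Thus $\E Q\le v$.

If $s$ stays finite, then
\[
\E Q\le s\E[\zeta x]-\frac{\ff s^2}2\E x^2\le\frac{(\E[\zeta x])^2}{2\ff\,\E x^2}\le v(1-\pi_x),
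\]
where the fraction is read as zero if $x=0$. The last step is Bessel's inequality for the orthogonal variables $\zeta,Z,g$. Both cases give a contradiction.
\end{proof}

\subsection{Uniform Approximations for the Panel}

Let $\mathcal R$ be the set of $N\times T$ matrices of rank at most $2r+2$. Submatrices are padded with zeros when necessary. Any subset of $\mathcal R$ with entries bounded by $n^2$ has an $n^{-10}$-net of log-cardinality $O(n\log n)$. Put
\[
K=(\log n)^8,\qquad H_n=n(\log n)^{10},\qquad \Psi=(\psi(\eps_{it})),\qquad G(\Delta)=\sum_{i,t}\gamma(u_{it},\Delta_{it}).
\]
Define $G^\circ$ in the same way with $\eps_{it}$ in place of $u_{it}$, and $G^K$ with $\eps_{it}$ clipped at $\pm K$. Then $G^K\le G^\circ$. The squared oscillations of the terms of $G^K(\Delta)$ sum to at most
\begin{equation}\label{osc}
\sum_{i,t}\min(\Delta_{it}^2,4K^2)\lesssim K\ell(\Delta).
\end{equation}

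\begin{lem}
(a) $\sup_{\Delta\in\mathcal R}\{|G(\Delta)-G^\circ(\Delta)|+|G^\circ(\Delta)-G^K(\Delta)|\}/\{n+\ell(\Delta)\}\pto0$.

(b) W.h.p., $G(\Delta)\le-H_n/2$ for all $\Delta\in\mathcal R$ with $\ell(\Delta)\ge H_n$.

(c) Over pairs in $\mathcal R$ with $\ell(\Delta)\le H_n$ and $\|\Delta-\tilde\Delta\|\le n^{0.46}$, both $\sup|\ell(\Delta)-\ell(\tilde\Delta)|$ and $\E\sup|G^\circ(\Delta)-G^\circ(\tilde\Delta)|$ are $o(n)$.

(d) Over $\Delta\in\mathcal R$ with $\|\Delta\|_\infty\le n^{-0.39}$, we have $\E\sup|G^\circ(\Delta)+\ell(\Delta)-\langle\Psi,\Delta\rangle|=o(n)$.
\end{lem}

\begin{proof}
(a) Write $H=\ell(\Delta)$. When $|\eta_{it}|\le1/2$, the $(i,t)$ terms of $G$ and $G^\circ$ differ by at most $|\eta_{it}\eps_{it}|\one\{|\eps_{it}|\le2|\Delta_{it}|\}$. Splitting at $|\Delta_{it}|=n^{-1/3}$ gives
\[
|G(\Delta)-G^\circ(\Delta)|\le O_P(n^{-2/5})\Big[\sum_{i,t}|\eps_{it}|\one\{|\eps_{it}|\le2n^{-1/3}\}+n^{1/3}H\Big]=O_P(n^{-1/15})(n+H).
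\]
Next, $|G^\circ-G^K|\le\sum z_{it}\one\{z_{it}>K\}$, where $z_{it}=\min(|\eps_{it}|,|\Delta_{it}|)$. Order rows and columns as in Lemma 1.

Consider first the cells with $s<z_{it}\le2s$, where $s=2^lK\le n^{0.8}$. They satisfy $it\lesssim H/s$, so they lie in $O(\log n)$ submatrices of area $\lesssim H/s$. We have $P(|\eps|>s)\lesssim s^{-2}$. By Bernstein's inequality and a union bound, w.h.p.\ every $a\times b$ submatrix contains $\lesssim ab/s^2+(a+b)\log n$ cells with $|\eps_{it}|>s$, for all these $s$. Applied to single rows and columns, this also gives the bound $\min(a,b)(n/s^2+\log n)$. The smaller of the two bounds is
\[
\lesssim ab/s^2+\{ab\,(n/s^2+\log n)\log n\}^{1/2}.
\]
Multiply by $2s$ and sum over submatrices and levels. The result is
\[
\lesssim\log n\,\big\{H/K^2+(Hn\log n/K)^{1/2}+(Hn^{0.8})^{1/2}\log n\big\}=o(n+H).
\]
Finally, w.h.p.\ no two cells with $|\eps_{it}|>n^{0.8}$ share a row or column, since the contrary has probability $O(n^{3-3.2})$. For any $k$, at most $2k$ of these cells have $\min(i,t)\le k$. By Lemma 1 and the Cauchy--Schwarz inequality, the cells with $z_{it}>n^{0.8}$ contribute at most $2k\max|\eps_{it}|+CH/k$. Finite variance gives $\max|\eps_{it}|=o_P(n)$. Let $k\to\infty$ slowly.

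(b) On $\{\ell(\Delta)=H_n\}$ we have $\E G^K(\Delta)\le-H_n$. By \eqref{osc}, Hoeffding's inequality and a net, w.h.p.\ the deviations from the mean are uniformly $\lesssim(KH_nn\log n)^{1/2}=o(H_n)$. Together with (a), this proves the claim on that set. It extends outward along rays because $G$ is concave and $G(0)=0$.

(c) By \eqref{ell}, the difference of the means is $\lesssim H_n^{1/2}n^{0.46}+n^{0.92}$. Hoeffding's inequality and a net bound the centered part by $Cn^{0.46}(n\log n)^{1/2}$ in expectation.

(d) By \eqref{knight}, this centered sum has variance $O(n^{0.83})$ and terms of size $O(n^{-0.39})$. Apply Bernstein's inequality on a net.
\end{proof}

\subsection{Two Gaussian Tools}

Let $W$ be an $N\times T$ matrix of independent standard normals. For a closed convex cone $\mathcal C$, let $\Pi_{\mathcal C}$ be the projection onto it, and put $w_{\mathcal C}=(\E\|\Pi_{\mathcal C}Z\|^2)^{1/2}$, where $Z$ is a standard normal vector. Part (a) below is Lindeberg's method, as in Chatterjee (2006). Part (b) is a converse to the Gaussian comparison bound for cones discussed by Amelunxen and Lotz (2014). Its proof uses the conditioning technique of Bolthausen (2014).

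\begin{lem}
(a) Uniformly over nonrandom sets $\mathcal S\subset\mathcal R$ with entries bounded by $n^{-0.39}$, and over bounded nonrandom functions $c$ on $\mathcal S$,
\[
\E\sup_{R\in\mathcal S}\{\langle\Psi,R\rangle+c(R)\}=\E\sup_{R\in\mathcal S}\{\sigma\langle W,R\rangle+c(R)\}+o(n).
\]
(b) Let $\mathcal C\subset\R^T$ and $\mathcal D\subset\R^N$ be closed convex cones with $w_{\mathcal C},w_{\mathcal D}\gtrsim\sqrt n$. The expected maximum of $y'Wx$ over unit vectors $x\in\mathcal C$, $y\in\mathcal D$ is at least $w_{\mathcal C}+w_{\mathcal D}-o(\sqrt n)$.
\end{lem}

\begin{proof}
(a) Pass to a net, replacing $c$ by its supremum on each cell. Replace the maximum by $b^{-1}\log\sum\exp(b\,\cdot)$ with $b=n^{0.05}$, at a cost $O(n^{0.95}\log n)$. The third derivative of this function in any matrix entry is $O(b^2n^{-1.17})$. The entries of $\Psi$ and $\sigma W$ have the same first two moments. Exchanging them one at a time therefore costs $O(n^2b^2n^{-1.17})=o(n)$.

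(b) Fix $k$. We construct orthonormal sequences $(e_j)$ in $\R^T$ and $(d_j)$ in $\R^N$, together with vectors $\mathsf g_j\in\R^N$ and $\mathsf h_j\in\R^T$. On their spans, write $\mathsf g(x)=\sum_j(x'e_j)\mathsf g_j$ and $\mathsf h(y)=\sum_j(y'd_j)\mathsf h_j$. Start with a unit vector $x^1=e_1\in\mathcal C$. For $j=1,\ldots,k$, do the following.
\begin{itemize}
\item Obtain $\mathsf g_j$ from $We_j$ by replacing its component in ${\rm span}(d_1,\ldots,d_{j-1})$ with a fresh standard Gaussian in that span. Put $y^j=\Pi_{\mathcal D}\mathsf g(x^j)/w_{\mathcal D}$. Choose $d_j$ so that $y^j\in{\rm span}(d_1,\ldots,d_j)$.
\item Obtain $\mathsf h_j$ from $W'd_j$ by replacing its component in ${\rm span}(e_1,\ldots,e_j)$ in the same way. Put $x^{j+1}=\Pi_{\mathcal C}\mathsf h(y^j)/w_{\mathcal C}$. Choose $e_{j+1}$ so that $x^{j+1}\in{\rm span}(e_1,\ldots,e_{j+1})$.
\end{itemize}
At each stage, the block of $W$ orthogonal to the directions already used is conditionally standard Gaussian. So $\mathsf g_1,\mathsf h_1,\mathsf g_2,\ldots$ are independent standard Gaussian vectors. The number $d_j'We_l$ equals $d_j'\mathsf g_l$ if $j\ge l$, and $\mathsf h_j'e_l$ if $j<l$. In each case the other of these two products is $\mathcal N(0,1)$. Thus, for bounded $x,y$ in the spans,
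\begin{equation}\label{split}
y'Wx=y'\mathsf g(x)+x'\mathsf h(y)+O_P(1).
\end{equation}

For fixed $a,b\in\R^k$, the variable $\langle\Pi_{\mathcal D}\sum a_j\mathsf g_j,\sum b_j\mathsf g_j\rangle$ has mean $w_{\mathcal D}^2a'b$, because $\langle\Pi_{\mathcal D}z,z\rangle=\|\Pi_{\mathcal D}z\|^2$. Its variance is $O(n)$ by the Gaussian Poincar\'e inequality. On bounded sets it is Lipschitz in $(a,b)$ with constant $O_P(n)$. It therefore equals its mean up to $o_P(n)$, uniformly on bounded sets. From here on we omit $o_P(1)$ terms. We obtain
\[
\langle y^j,\mathsf g(x)\rangle/w_{\mathcal D}=\langle x^j,x\rangle,\qquad \|\Pi_{\mathcal D}\mathsf g(x)\|/w_{\mathcal D}=\|x\|,
\]
and likewise $\langle x^{j+1},\mathsf h(y)\rangle/w_{\mathcal C}=\langle y^j,y\rangle$ and $\|\Pi_{\mathcal C}\mathsf h(y)\|/w_{\mathcal C}=\|y\|$. In particular, all iterates have norm one. Also $\langle x^1,\mathsf h(y)\rangle/w_{\mathcal C}=0$, since each $e_1'\mathsf h_j$ is $O_P(1)$.

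For $y$ in a convex cone, $\langle y,z\rangle\le\langle y,\Pi z\rangle$. Hence
\[
\langle x^{j+1},x^{l+1}\rangle\ge\langle y^j,y^l\rangle\ge\langle x^j,x^l\rangle,\qquad\langle x^1,x^{j+1}\rangle\ge0 .
\]
All these inner products are therefore nonnegative. Let $\bar x=\sum_{j\le k}x^j\in\mathcal C$ and $\bar y=\sum_{j\le k}y^j\in\mathcal D$, so that $\|\bar x\|^2\ge k$. Summing the identities above gives
\[
\langle\bar y,\mathsf g(\bar x)\rangle/w_{\mathcal D}=\|\bar x\|^2,\qquad
\langle\bar x-x^1+x^{k+1},\mathsf h(\bar y)\rangle/w_{\mathcal C}=\|\bar y\|^2 .
\]
With the cone inequality, these imply $\|\bar x\|\le\|\bar y\|\le\|\bar x\|+2$. Moreover $\langle\bar x,\mathsf h(\bar y)\rangle/w_{\mathcal C}\ge\|\bar y\|^2-\|\bar y\|$. By \eqref{split},
\[
\frac{\bar y'W\bar x}{\|\bar x\|\|\bar y\|}\ge(w_{\mathcal C}+w_{\mathcal D})(1-2/\sqrt k)-o_P(\sqrt n).
\]
The maximum is 1-Lipschitz in $W$, so its variance is at most one and the bound passes to its expectation. Let $k\to\infty$.
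\end{proof}

\subsection{The Upper Bound}

For a fit $L$, put $\Delta_L=L-L_0-M$. Minimizing $\mathbb M_{NT}(L)$ is the same as maximizing $G(\Delta_L)$. Let
\[
\mathcal L=\{L:\rank L\le r+1,\ \ell(\Delta_L)\le H_n\},\qquad c_0=rv(\kappa+\kappa^{-1})-\ff\theta^2/2 .
\]

\begin{prop}
Fix $\theta_1\in\R$ and $\eta>0$, and let $\mathcal G(L)=G(\Delta_L)/n+\ff(\theta_1-\theta)\Theta(L)-c_0$. There is $c>0$ such that, w.h.p., for all $L\in\mathcal L$:

(a) $\mathcal G(L)\le V(\theta_1)+\eta$;

(b) $\mathcal G(L)\le\Vs(\theta_1)+\eta$ if $\dd(L-L_0)\le c$;

(c) $\mathcal G(L)\le\eta$ if $\rank L\le r$.
\end{prop}

\begin{proof}
\textit{Step 1: decomposition of a fit.} Let $L\in\mathcal L$ and $D=L-L_0$. Let $I$ and $J$ be the first $\lceil n^{0.9}\rceil$ rows and columns in the ordering that Lemma 1 gives for $\Delta_L$. We call $B=I^c\times J^c$ the bulk, and write $N_1\times T_1$ for its size. By Lemma 1 and $\|M\|_\infty\preceq n^{-1/2}$,
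\[
\|D_B\|_\infty\preceq n^{-0.4},\qquad\|D_B\|^2\preceq n,\qquad\|D_{I\times J^c}\|^2+\|D_{I^c\times J}\|^2\preceq n^{1.1}.
\]
The last bound holds because the entries of these two blocks are $\preceq n^{0.1}$ and $\ell(D)\preceq n$.

Let $\bar\Lambda$ and $\bar F$ be $\Lambda$ and $F$ with the rows in $I$ and $J$, respectively, set to zero. Put $P=\bar\Lambda(\bar\Lambda'\bar\Lambda)^{-1}$, $Q=\bar F(\bar F'\bar F)^{-1}$ and $U=P'DQ$. The entries of $P$ and $Q$ are $O(1/n)$. Hence $\|U\|\preceq n^{-1/2}$, and $P'LQ=\mathbb I_r+U$ is invertible. The Schur complement $R=L-LQ(P'LQ)^{-1}P'L$ has rank equal to $\rank L-r\le1$, and $P'R=0$, $RQ=0$. Therefore
\begin{equation}\label{dec}
L=(\Lambda+A)(F+\tilde A)'+R,\qquad A=(DQ-\Lambda U)(\mathbb I_r+U)^{-1},\quad\tilde A=D'P .
\end{equation}
Here $\|A\|,\|\tilde A\|\preceq n^{0.05}$. The submatrices $A_{I^c}$ and $\tilde A_{J^c}$ have norm $\preceq1$ and entries $\preceq n^{-0.4}$. Since $R$ has rank at most one, we can write
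\[
R_B=sn^{-1/2}yx',\qquad R_{I\times J^c}=bx',\qquad R_{I^c\times J}=y\tilde b',
\]
with $\|x\|^2=T_1$, $\|y\|^2=N_1$, $F_{J^c}'x=0$, $\Lambda_{I^c}'y=0$ and $0\le s\preceq1$. Also $\|R_B\|_\infty\preceq n^{-0.4}$.

Let $\mathcal T$ be the space of bulk matrices of the form $A_1F_{J^c}'+\Lambda_{I^c}A_2'$. It has dimension at most $r(N+T)$ and is orthogonal to $R_B$. It contains $Y=(AF'+\Lambda\tilde A')_B$, and $\|Y\|\preceq\sqrt n$. By \eqref{dec}, up to errors of norm $\preceq n^{0.45}$:
\begin{itemize}
\item the bulk of $\Delta_L$ is $Y+R_B-M_B$;
\item its block $I\times J^c$ has columns $A_If_t+bx_t$;
\item its block $I^c\times J$ has rows $(\tilde A_J\lambda_i+\tilde by_i)'$.
\end{itemize}
Since $\Lambda'\alpha=0$ and $F'g=0$, the projection of $(\alpha g')_B$ on $\mathcal T$ has norm $\preceq n^{0.9}$. So $\langle Y,M_B\rangle=o(n)$. Off the bulk, $\sum|D_{it}|\lesssim\ell(D)+\{n^{1.9}\ell(D)\}^{1/2}\preceq n^{1.45}$. With $q=\avg_{t\notin J}x_tg_t$ and $\tilde q=\avg_{i\notin I}y_i\alpha_i$, it follows that
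\begin{equation}\label{ov}
\Theta(L)=sq\tilde q+o(1),\qquad\|Y+R_B-M_B\|^2=\|Y\|^2+n(s^2-2s\theta q\tilde q+\theta^2)+o(n).
\end{equation}
All these bounds are deterministic and uniform over $\mathcal L$.

\medskip\textit{Step 2: fixing the exceptional part.} Partition $\mathcal L$ into nonrandom classes. Within a class, $I$ and $J$ are constant, and $A_I,b,\tilde A_J,\tilde b,s,q,\tilde q$ and $(\Delta_L)_{I\times J}$ vary by at most $n^{-5}$ in each entry. These quantities are polynomially bounded, and the last has bounded rank. So $\exp\{O(n^{0.9}\log n)\}$ classes suffice. Within a class we may replace them by fixed values, at negligible cost.

Fix $\delta\in(0,1/4)$. For a class $\omega$, let
\[
Z_\omega=\sup_{L\in\omega}\{G^K(\Delta_L)+\delta\ell(\Delta_L)+n\ff(\theta_1-\theta)\Theta(L)\}.
\]
Evaluating at near-maximizers and using \eqref{osc} shows that (T2) applies with constant $CKH_n$. A union bound gives $Z_\omega\le\E Z_\omega+n^{0.97}$ for all $\omega$, w.h.p. By Lemma 3(a), w.h.p.
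\begin{equation}\label{red}
\sup_{\mathcal L}\mathcal G\le\max_\omega\E Z_\omega/n-c_0+2\delta .
\end{equation}

\textit{Step 3: Gaussian comparison.} In $\E Z_\omega$, bound $G^K$ by $G^\circ$ and split the sum into its four blocks. The corner $I\times J$ is fixed, so its expected contribution is nonpositive. Lemma 3(c) removes the errors of Step 1 from the other blocks. By Lemma 3(d) and \eqref{ell}, the bulk contributes at most
\[
\langle\Psi,Y+R_B-M_B\rangle-\tfrac12\ff_\delta\|Y+R_B-M_B\|^2,\qquad\ff_\delta=(1-2\delta)\ff,
\]
up to a remainder whose supremum has expectation $o(n)$. The term $\langle\Psi,M_B\rangle$ has mean zero, and
\[
\E\sup_{Y\in\mathcal T}\{\langle\Psi,Y\rangle-\ff_\delta\|Y\|^2/2\}\le r(N+T)\sigma^2/(2\ff_\delta).
\]
In view of \eqref{ov}, it remains to bound the expected supremum, over the pairs $(x,y)$ that occur in the class, of
\[
sn^{-1/2}y'\Psi_Bx+\sum_{t\notin J}S_t^\delta(A_If_t+bx_t)+\sum_{i\notin I}\tilde S_i^\delta(\tilde A_J\lambda_i+\tilde by_i).
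\]
Here $S_t^\delta$ is $S+\delta\ell$ computed with the errors $(\eps_{it})_{i\in I}$, and $\tilde S_i^\delta$ uses $(\eps_{it})_{t\in J}$.

Condition on the errors outside the bulk. By Lemma 4(a), we may replace $\Psi_B$ with $\sigma W_B$. For unit vectors, $\|yx'-\tilde y\tilde x'\|^2\le\|x-\tilde x\|^2+\|y-\tilde y\|^2$. By (T3), the expected supremum can only increase if $y'W_Bx$ is replaced with
\[
\sqrt{N_1}\sum_{t\notin J}x_tZ_t+\sqrt{T_1}\sum_{i\notin I}y_i\tilde Z_i,
\]
where the $Z_t$ and $\tilde Z_i$ are independent standard normals.

\medskip\textit{Step 4: a random date.} Take a measurable near-maximizer $(x,y)$ of the resulting process, and draw $t$ uniformly from $J^c$, independently of everything else. Then $(f_t,g_t)$, $Z_t$ and the $\eps_{it}$, $i\in I$, are mutually independent. So the random variable $x_t$, which we again call $x$, belongs to $\mathcal X(\mu)$, where $\mu$ is the empirical law on $J^c$. Moreover $q_x=q+O(n^{-5})$, and $W_2(\mu,\mu_F)\to0$ uniformly in $J$. Treat $y$ in the same way.

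Put $w=A_If+bx$ and $\tilde w=\tilde A_J\lambda+\tilde by$. Since $S+\delta\ell=(1-2\delta)S+2\delta(S+\ell/2)$, Lemma 2(b) gives $\E[S(w)+\delta\ell(w)]\le[\E S(w)]_++C\delta$. In the bound for $\E Z_\omega/n$, the terms involving $s$ are
\[
s\sigma\Big(\frac{p_x}{\sqrt\kappa}+\sqrt\kappa p_y+\frac{\theta_1}{\theta_*}q_xq_y+O(\delta)+o(1)\Big)-\frac{\ff_\delta s^2}2 .
\]
Maximizing over $s$ gives, uniformly in $\omega$,
\begin{equation}\label{final}
\frac{\E Z_\omega}n-c_0\le v\Big(\frac{p_x}{\sqrt\kappa}+\sqrt\kappa p_y+\frac{\theta_1}{\theta_*}q_xq_y\Big)^2+\frac{[\E S(w)]_+}\kappa+\kappa[\E S(\tilde w)]_++C\delta+o(1).
\end{equation}
Now $[\E S(w)]_+\le\Gamma(x)$. Lemma 2(c) and \eqref{red}, with $\delta$ small, prove (a).

For (b), apply the same argument to the fits with $\dd(L-L_0)\le c$. The errors of Step 1 have average absolute value $o(1)$ on every row and column. So $\max_j\E\min(|w_j|,1)\le c+o(1)$, and likewise for $\tilde w$. Insert Lemma 2(d) in \eqref{final} and use \eqref{angle}. The terms $\pi_x/\kappa+\kappa\pi_y$ cancel, and the monotonicity of $\Xi$ gives (b).

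For (c), $R=0$, so we may take $s=0$, $b=0$ and $\tilde b=0$. The square in \eqref{final} is then absent, and $\E S(w),\E S(\tilde w)\le0$.
\end{proof}

\subsection{The Lower Bound}

\begin{prop}
Fix $\eta>0$. W.h.p.\ there are fits $L$ of each of the following kinds:

(a) $\rank L\le r+1$ and $G(\Delta_L)/n\ge c_0+V(\theta)-\eta$;

(b) $\rank L\le r+1$, $\|L-L_0\|_\infty\le n^{-0.4}$ and $G(\Delta_L)/n\ge c_0+\Vs(\theta)-\eta$;

(c) $\rank L\le r$ and $G(\Delta_L)/n\ge c_0-\eta$.
\end{prop}

\begin{proof}
\textit{Step 1: a regular near-maximizer.} Take $x,y$ nearly optimal in \eqref{V}. Replacing $Z$ by $-Z$ changes only the sign of $p_x$. Replacing $(x,Z)$ by $(-x,-Z)$ changes only the sign of $q_x$. So we may assume $p_x,q_x,p_y,q_y\ge0$. Choose a finite $m$ and coefficients $(A_0,b)$, $(\tilde A_0,\tilde b)$ that nearly attain $\Gamma(x)$ and $\Gamma(y)$.

Replace $x$ by its conditional expectation given $(f,g,Z,\eps_1,\ldots,\eps_m)$. This preserves $p_x$, $q_x$ and $\E[xf]$. It does not increase $\E x^2$, and by concavity it does not decrease $\E S(A_0f+bx)$. Add a small positive multiple of $\zeta+\tanh Z+\tanh g$, where $\zeta$ is an independent random sign. Approximate the result in $L^2$ by a bounded continuous function, subtract its projection on $f$, and shrink it slightly. We obtain a bounded continuous function $\chi(f,g,Z,\eps_1,\ldots,\eps_m,\zeta)$ with
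\[
\E\chi^2\le1,\qquad\E[\chi f]=0,\qquad p=\E[\chi Z]>0,\qquad q=\E[\chi g]>0,\qquad\E[\chi\zeta]>0 .
\]
Put $h=\E S(A_0f+b\chi)$, and define $\tilde p,\tilde q,\tilde h$ from $y$ in the same way. All these quantities are continuous in $L^2$. So we can arrange that, for some $s>0$,
\begin{equation}\label{target}
s\sigma\Big(\frac p{\sqrt\kappa}+\sqrt\kappa\tilde p+\beta q\tilde q\Big)-\frac{\ff s^2}2+\frac h\kappa+\kappa\tilde h\ge V(\theta)-\frac\eta2 .
\end{equation}

\textit{Step 2: the cones.} Let $I=J=\{1,\ldots,m\}$ and $B=I^c\times J^c$. For $t>m$, draw independent $Z_t$ and $\zeta_t$, and let $S_t$ use the errors $(\eps_{it})_{i\le m}$. Let $\mathcal K$ be the set of $x\in\R^{T-m}$ such that
\begin{gather*}
\|x\|_\infty\le\sup|\chi|,\qquad\avg x_t^2\le1+e_n,\qquad\|\avg x_tf_t\|\le e_n,\qquad\avg x_t\zeta_t\ge\E[\chi\zeta]/2,\\
\avg x_tg_t\ge q-e_n,\qquad\avg S_t(A_0f_t+bx_t)\ge h-e_n .
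\end{gather*}
This set is compact and convex, excludes zero, and does not depend on $Z=(Z_t)$. It therefore generates a closed convex cone $\mathcal C$ whenever it is nonempty.

Let $x^\circ$ be the vector of the values of $\chi$ at the dates $t>m$. If $e_n\to0$ slowly enough, the law of large numbers gives $x^\circ\in\mathcal K$ and $\avg x_t^\circ Z_t\ge p-e_n$ w.h.p. On that event $\|\Pi_{\mathcal C}Z\|\ge Z'x^\circ/\|x^\circ\|$. Hence $w_{\mathcal C}\ge\sqrt T(p-o_P(1))$. Construct $\tilde{\mathcal K}$ and its cone from the first $m$ columns in the same way.

For $x\in\mathcal K$, let $\hat x=x/(\avg x_t^2)^{1/2}$. The constraint involving $\zeta$ keeps the denominator away from zero. So $\hat x$ is uniformly bounded, $\avg\hat x_tf_t=o(1)$ and $\avg\hat x_tg_t\ge q-o(1)$. The same holds for $\hat y$. Both cones are independent of $\Psi_B$. Conditionally on them, apply Lemma 4(b), then Lemma 4(a), and then the variance bound in (T2), which is $O(n)$ here. We find $x\in\mathcal K$ and $y\in\tilde{\mathcal K}$ for which $R_B=sn^{-1/2}\hat y\hat x'$ satisfies
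\begin{equation}\label{bil}
\langle\Psi,R_B\rangle\ge ns\sigma\big(p/\sqrt\kappa+\sqrt\kappa\tilde p\big)-o_P(n).
\end{equation}
Also $\|R_B\|^2=ns^2+o(n)$ and $\langle R_B,M\rangle\ge ns\theta q\tilde q-o(n)$.

\medskip\textit{Step 3: the fit.} Extend $R_B$ to a rank-one matrix $R$ with $R_{I\times J^c}=bx'$ and $R_{I^c\times J}=y\tilde b'$. Since $s>0$ is fixed, its $m^2$ corner entries are $O(\sqrt n)$. Define $A$ and $\tilde A$ by $A_I=A_0$, $\tilde A_J=\tilde A_0$ and
\[
A_{I^c}=\ff^{-1}\Psi_BF_{J^c}(F_{J^c}'F_{J^c})^{-1},\qquad\tilde A_{J^c}=\ff^{-1}\Psi_B'\Lambda_{I^c}(\Lambda_{I^c}'\Lambda_{I^c})^{-1}.
\]
By Hoeffding's inequality, these two matrices have entries $\preceq n^{-1/2}$ w.h.p. Put $L=(\Lambda+A)(F+\tilde A)'+R$.

The corner contributes $O(\sqrt n)$ to $G^\circ(\Delta_L)$. By the last constraint in $\mathcal K$ and the Lipschitz property of $\gamma$, the two strips contribute at least $Th+N\tilde h-o(n)$.

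On the bulk, let $Y=(AF'+\Lambda\tilde A')_B$. Then $\ff Y$ is the sum of the projections of $\Psi_B$ on the factor space and on the loading space. The law of large numbers gives $\|Y\|=O_P(\sqrt n)$ and
\[
\langle\Psi,Y\rangle-\ff\|Y\|^2/2=rv(N+T)+o_P(n).
\]
The projections of $R_B$ and $M_B$ on $\mathcal T$ are $o(\sqrt n)$, so $\langle Y,R_B-M_B\rangle=o_P(n)$. Also $\langle\Psi,M_B\rangle=O_P(\sqrt n)$. Lemma 3(c) removes $A\tilde A'$ from the bulk. By Lemma 3(d) and \eqref{ell}, the bulk then contributes
\[
rv(N+T)+\langle\Psi,R_B\rangle-\ff\|R_B-M_B\|^2/2+o_P(n).
\]
Since $\ell(\Delta_L)=O_P(n)$, Lemma 3(a) lets us replace $G^\circ$ by $G$. Now \eqref{target} and \eqref{bil} prove (a).

For (b), take $m=0$. Let $x$ and $y$ be the unit linear combinations of $(Z,g)$ and $(Z,\alpha)$ that attain \eqref{angle} with $\pi_x=\pi_y=1$. All entries of $L-L_0$ are then $\preceq n^{-1/2}$. For (c), take $m=0$ and $R=0$.
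\end{proof}

\subsection{Proof of Theorem 1}

Lemma 2(b) shows that $V$ is finite. It is a supremum of convex functions, and the sign changes in Proposition 2 show that it is even.

By Proposition 2 and Lemma 3(b), both $\hat L^r$ and $\hat L^{r+1}$ belong to $\mathcal L$ w.h.p. Propositions 1 and 2 with $\theta_1=\theta$ give
\[
G(\Delta_{\hat L^r})/n\pto c_0,\qquad G(\Delta_{\hat L^{r+1}})/n\pto c_0+V(\theta).
\]
The difference of the left sides is $D_{NT}$. For any fixed $\theta_1$, Proposition 1(a) now yields
\begin{equation}\label{sub}
\ff(\theta_1-\theta)\hat\theta\le V(\theta_1)-V(\theta)+o_P(1).
\end{equation}
Letting $\theta_1$ approach $\theta$ from either side proves the bounds on $\hat\theta$. The choice $x=g$, $y=\alpha$ gives $V(\theta)\ge v\beta^2$, so $\theta_c$ is finite. Being even and convex, $V$ is constant on $[-\theta_c,\theta_c]$ and has a positive left derivative at every $\theta>\theta_c$.\qed

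\subsection{Proof of Theorem 2}

The choice made in Proposition 2(b) shows that $V\ge\Vs$. If $x$ is the normalized residual of $\eps_1$ on $f$, then $\Gamma(x)\ge\E\gamma(\eps_1,\eps_1)=\E\rho_\tau(\eps)$. The same choice for $y$ gives $V\ge\Vl$.

Next we show that $\dd(\hat L^r-L_0)=o_P(n^{-1/10})$. By \eqref{dec}, w.h.p.\ $\hat L^r=(\Lambda+A)(F+\tilde A)'$ with $\|A\|,\|\tilde A\|\preceq n^{0.05}$. Let $a_i'$ be row $i$ of $A$. Replacing $a_i$ by zero cannot improve the fit of row $i$. The vectors $\tilde A(\lambda_i+a_i)$ and $\tilde A\lambda_i$, and row $i$ of $M$, have $L_1$ norm $\preceq n^{0.6}$. Chebyshev's inequality and a union bound give $\max_i\sum_t|\eps_{it}|=O_P(n)$, so $\max_i\sum_t|u_{it}-\eps_{it}|=O_P(n^{0.6})$. Therefore
\[
\sum_t\gamma(\eps_{it},a_i'f_t)\ge-O_P(n^{0.61})\qquad\text{uniformly in }i.
\]
By Hoeffding's inequality and a net, $\sum_t\{\gamma(\eps_{it},a'f_t)+\ell(a'f_t)\}=O_P(n^{0.6})$ uniformly in $i$ and in $\|a\|\le n^{0.06}$. Thus $\max_i\sum_t\ell(a_i'f_t)=O_P(n^{0.61})$. By \eqref{ell} and the Cauchy--Schwarz inequality, the row averages in $\dd(\hat L^r-L_0)$ are uniformly $O_P(n^{-0.19})$. The columns are treated symmetrically.

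(i) Apply Proposition 1(b) with $\theta_1=\theta$ and $\eta=[V(\theta)-\Vs(\theta)]/2$. Since $\mathcal G(\hat L^{r+1})\pto V(\theta)$, we must have $\dd(\hat L^{r+1}-L_0)>c$ w.h.p.

(ii) The function $\dd$ satisfies the triangle inequality. So the fit in Proposition 2(b) is feasible w.h.p., and then $\tilde L\in\mathcal L$ w.h.p.\ by Lemma 3(b). Also $\dd(\tilde L-L_0)\pto0$. Propositions 1(b) and 2(b) give the limit of the criterion, and they give \eqref{sub} with $\Theta(\tilde L)$ and $\Vs$ in place of $\hat\theta$ and $V$. Since $\Vs$ is differentiable, $\Theta(\tilde L)\pto\theta_{\rm sp}$.\qed

\subsection{Proof of Theorem 3}

Under Assumption 2, the pair $(Z,g)$ is standard bivariate normal and independent of $f$ and the errors. Rotating this pair rotates $(p_x,q_x)$ and leaves $\Gamma(x)$ unchanged. By \eqref{angle},
\begin{equation}\label{VG}
V(\theta)=\sup_{x,y}\Big\{v\Big[\frac{\pi_x}\kappa+\kappa\pi_y+\Xi_\beta(\pi_x\pi_y)\Big]+\frac{\Gamma(x)}\kappa+\kappa\Gamma(y)\Big\}.
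\end{equation}

\begin{lem}
Under Assumption 2, if $\eps$ has a log-concave density, then $\Gamma(x)\le2v(1-\pi_x)$.
\end{lem}

\begin{proof}
A log-concave density has a nondecreasing hazard rate and a nonincreasing reversed hazard rate. The function $\E[\psi(\eps)\one\{\eps>u\}]$ equals $\tau(1-\FF(u))$ for $u\ge0$ and $(1-\tau)\FF(u)$ for $u\le0$. It is therefore at most $(\sigma^2/\ff)\FF'(u)$ almost everywhere. By Fubini's theorem, every nondecreasing Lipschitz function $h$ satisfies
\begin{equation}\label{stein}
\E[\psi(\eps)h(\eps)]\le2v\,\E h'(\eps).
\end{equation}

After a rotation, assume $\E[xZ]=\sqrt{\pi_x}$. Fix $A$ and $b$. Coordinates with $b_j=0$ have nonpositive expected gain and can be dropped. For $c>0$, let
\[
\Omega(c)=\E\max_{z\in\R}\{S(Af+bz)-2v(Z-cz)^2\},
\]
and let $z^*$ be the unique maximizer. Put $t_0=Z/c$ and $t_j=\eps_j/b_j$. Given $f$, the objective is, up to a term free of $z$, a sum of concave functions of $z-t_0,\ldots,z-t_m$. So $z^*$ is nondecreasing in each $t_j$, and adding a constant to all the $t_j$ adds that constant to $z^*$. Hence $z^*$ is Lipschitz, and its partial derivatives $\partial_jz^*$ are nonnegative and sum to one almost everywhere.

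Use \eqref{knight}, then \eqref{stein} conditionally on the other variables, and then Gaussian integration by parts:
\[
\E S(Af+bz^*)\le\sum_{j\ge1}\E[\psi(\eps_j)b_jz^*]\le2v(1-\E\partial_0z^*)=2v\,\E[Z(Z-cz^*)].
\]
It follows that $\Omega(c)\le2v$ and that
\[
\Omega(c)\le2vc\,\E[z^*(Z-cz^*)]=c\,\Omega'(c)/2 .
\]
The equality is the envelope theorem. Differentiation under the expectation is valid because the first-order condition gives $|Z-cz^*|\le\sum_j|b_j|/(4vc)$. Thus $\Omega(c)/c^2$ is nondecreasing. It is also at most $2v/c^2$, which tends to zero as $c\to\infty$. So $\Omega\le0$. Consequently, for every $c>0$,
\[
\E S(Af+bx)\le2v\,\E(Z-cx)^2=2v(1-2c\sqrt{\pi_x}+c^2).
\]
Take the infimum over $c$.
\end{proof}

\noindent\textit{Part (i).} If $|\beta|\le1$, then $\Xi_\beta=\Xi_0$ on $[0,1]$, so $V(\theta)=V(0)$ by \eqref{VG}. Hence $\theta_c\ge\theta_*$. If $V(0)=\Vs(0)$, then $V(\theta)\ge\Vs(\theta)>V(0)$ for $\beta>1$, and $\theta_c=\theta_*$.

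Suppose instead that $V(0)>\Vs(0)$. When $\pi_x\ge0.9$, we have $\E|x|\ge\sqrt{0.9}\,\E|Z|-\sqrt{0.1}>0$. Lemma 2(b) then bounds $\|b\|$ whenever $\E S(Af+bx)\ge0$. By \eqref{knight} and Bessel's inequality, $\E S(Af+bx)\le\sigma\|b\|\sqrt{1-\pi_x}$. Therefore $\Gamma(x)\lesssim\sqrt{1-\pi_x}$.

Take $\beta>1$ close to one. In \eqref{VG}, pairs with $\beta^4\pi_x\pi_y\le1$ have value at most $V(0)$. The other pairs have value at most $\Vs(\theta)+C(1-\beta^{-4})^{1/2}<V(0)$. So $\theta_c>\theta_*$.

\medskip\noindent\textit{Part (ii).} By Lemma 5 and \eqref{VG},
\[
V(\theta)/v\le\max_{a,b\in[0,1]}\big\{2(\kappa+\kappa^{-1})-a/\kappa-\kappa b+\Xi_\beta(ab)\big\}.
\]
Where $\beta^4ab\le1$, the expression is at most $2(\kappa+\kappa^{-1})$, since $2\sqrt{ab}\le a/\kappa+\kappa b$. Where $\beta^4ab\ge1$, it is affine in each variable separately. Its maximum over that region is thus attained on the curve $\beta^4ab=1$ or at $a=b=1$, where it equals $\Vs(\theta)/v$. This proves \eqref{lc}.

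In particular, $V(0)\le2v(\kappa+\kappa^{-1})$. For $\beta^2>\bar\kappa$ we have $V(\theta)=\Vs(\theta)>2v(\kappa+\kappa^{-1})$. If $\kappa=1$, then $\Vs\ge4v$ everywhere, so $V=\Vs$. The remaining claims follow from Theorem 1.

\medskip\noindent\textit{Part (iii).} This density is log-concave, with $\ff=\sigma^2/b$ and $\E\rho_\tau(\eps)=b=2v$. So $\Vl=2v(\kappa+\kappa^{-1})$, and the lower bound of Theorem 2 equals the upper bound in \eqref{lc}. The resulting function equals $V(0)$ exactly when $\beta^2\le\bar\kappa$. If $\kappa\ne1$ and $\beta^2<\bar\kappa$, it exceeds $\Vs(\theta)$, and Theorem 2(i) applies.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amelunxen, D. and M. Lotz (2014). Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016.

Ando, T. and J. Bai (2020). Quantile co-movement in financial markets: A panel quantile model with unobserved heterogeneity. \textit{Journal of the American Statistical Association} 115, 266--279.

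Baik, J., G. Ben Arous and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Annals of Probability} 33, 1643--1697.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \textit{Journal of Multivariate Analysis} 111, 120--135.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \textit{Communications in Mathematical Physics} 325, 333--366.

Boucheron, S., G. Lugosi and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. \textit{Annals of Probability} 34, 2061--2076.

Chen, L., J. J. Dolado and J. Gonzalo (2021). Quantile factor models. \textit{Econometrica} 89, 875--910.

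Chen, S. and J. Feng (2025). Universal factor models. arXiv:2501.15761.

Gillis, N. and S. A. Vavasis (2018). On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. \textit{Mathematics of Operations Research} 43, 1072--1084.

Grant, C., A. Jagannath and J. Ko (2025). Pseudo-maximum likelihood theory for high-dimensional rank one inference. arXiv:2503.01708.

Guionnet, A., J. Ko, F. Krzakala and L. Zdeborov\'a (2023). Estimating rank-one matrices with mismatched prior and noise: Universality and large deviations. arXiv:2306.09283.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Montanari, A. and E. Richard (2016). Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. \textit{IEEE Transactions on Information Theory} 62, 1458--1484.

Montanari, A., F. Ruan and J. Yan (2018). Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

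Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \textit{Journal of Econometrics} 168, 244--258.

Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \textit{Annals of Statistics} 46, 2416--2451.

Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. \textit{Proceedings of the American Mathematical Society} 128, 3043--3046.

\endgroup
\end{document}
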